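# A Sharp Limit for Support Recovery with Quadratic Block Selection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block orthogonal matching pursuit (BOMP) finds the support of a block $K$-sparse signal in weak noise when the block restricted isometry constant of order $K+1$ is below $1/\sqrt{K+1}$. The standard examples showing that this bound is sharp are invertible matrices, and preconditioning defeats them. We ask whether a better selection rule can raise the bound, allowing every block an arbitrary quadratic score designed for the given matrix. Among guarantees that hold for all block lengths, the exact threshold is $1/\sqrt{K+1}$ for every $K\ge3$. It is $3/5$ for $K=2$ and $1$ for $K=1$. On matrices with equally scaled orthonormal blocks, the rule of BOMP is minimax at every noise level. For each fixed block length, including one, quadratic rules gain at most a factor $1+O(K^{-1/2})$.

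## I. Introduction

Consider the model
$$y=Ax+e,\qquad \|e\|\le\varepsilon,$$
where $A$ consists of column blocks $A[1],\dots,A[M]\in\mathbb R^{m\times d}$ and $x$ is partitioned accordingly. Let $T=\{\ell:x[\ell]\ne0\}$. Given $K\geq1$ and $t,\varepsilon>0$, we call $(x,e)$ *admissible* if
$$1\le|T|\le K,\qquad \min_{i\in T}\|x[i]\|\ge t,\qquad \|e\|\le\varepsilon .$$
Unmarked norms are Euclidean or spectral. We write $Q(y)=y^\top Qy$, and $\chi_a$ and $\chi_E$ denote a coordinate vector and the indicator of a set.

**Definition 1** ([1]). The block RIP constant $\delta^B_s$ of $A$ is the least $\delta$ such that $(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$ whenever $x$ has at most $s$ nonzero blocks.

BOMP [2] starts by choosing a block that maximizes $\|A[\ell]^\top y\|$, and it never discards a chosen block. Wen et al. [3] proved that $\delta^B_{K+1}<1/\sqrt{K+1}$ is the sharp condition for its success. Chen and Ge [4] obtained this independently, and the case $d=1$ is in [5], [6]. For $\delta=\delta_{K+1}^B$ in this range, Li and Wen [7] showed that BOMP recovers $T$ if
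$$t>\frac{\varepsilon}{\sqrt{1-\delta}}+\frac{\varepsilon\sqrt{1+\delta}}{1-\sqrt{K+1}\,\delta},$$
and that its first choice can be wrong if
$$t\sqrt{1-\delta^2}\,\big(\sqrt{1-\delta^2}-\sqrt K\delta\big)<\varepsilon. \tag{1}$$

The matrix behind (1) is square, with smallest singular value $\sqrt{1-\delta}$. The largest block of $A^{-1}y$ therefore lies in $T$ as soon as $t>2\varepsilon/\sqrt{1-\delta}$. For a receiver that preconditions, nothing happens at $1/\sqrt{K+1}$ in this example. So is the threshold only a defect of the score that BOMP uses? We study this question for the following class of scores.

**Definition 2.** A *quadratic rule* for $A$ is a family of symmetric $m\times m$ matrices $Q_1,\dots,Q_M$, which may depend in any way on $A,K,t,\varepsilon$. It is *correct* if, for every admissible $(x,e)$, all maximizers of $\ell\mapsto Q_\ell(Ax+e)$ belong to $T$.

The BOMP rule is $Q_\ell=A[\ell]A[\ell]^\top$. The class also contains BOMP with any preconditioner or block weights, sensing dictionaries in the sense of Schnass and Vandergheynst [8], and selection of the largest block of any linear estimate of $x$. It contains the first step of orthogonal least squares (OLS), for which RIP bounds and counterexamples are given in [9], [10]. The counterexamples in [3]–[7], [9], [10] each treat one prescribed rule. Here one matrix has to defeat all rules, and the rule is chosen after the matrix.

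Section II states the results. Sections III and IV give the two constructions, and Section V concludes. Two auxiliary results are proved in Sections VI and VII.

## II. Main Results

Call $A$ *normalized* if there is $g>0$ with $A[\ell]^\top A[\ell]=gI_d$ for all $\ell$.

**Theorem 1.** Fix $K,t,\varepsilon$ and $0<\delta\le1$. Suppose that the BOMP rule is not correct for some normalized matrix with $\delta^B_{K+1}<\delta$. Then, for every $s\ge K+1$ and all sufficiently large $d$, there is a normalized matrix with block length $d$ and $\delta^B_s<\delta$ for which no quadratic rule is correct.

Section III contains the proof.

**Remark 1.** Consider all normalized matrices with $\delta^B_{K+1}<\delta$, of all block lengths. If each has a correct quadratic rule of its own, then the BOMP rule is correct for all of them. This holds for every $K$, $\delta$ and $t/\varepsilon$, with no loss in constants.

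Theorem 1 also determines the threshold for matrices that need not be normalized. Put
$$\delta_1^*=1,\qquad \delta_2^*=\frac35,\qquad \delta_K^*=\frac1{\sqrt{K+1}}\quad(K\ge3).$$

**Theorem 2.** Let $s\ge K+1$.

(a) If $\delta<\delta_K^*$, there is $C=C(K,\delta)$ such that every matrix with $\delta^B_{K+1}\le\delta$ has a correct quadratic rule whenever $t>C\varepsilon$.

(b) For all $t,\varepsilon>0$ and all sufficiently large $d$, some matrix with $\delta_s^B<\delta_K^*$ has no correct quadratic rule.

(c) If $K\ge3$, $0<\delta\le\delta^*_K$ and (1) holds, then for all sufficiently large $d$ some matrix with $\delta_s^B<\delta$ has no correct quadratic rule.

*Proof.* (c) We modify the Gram matrix of [7, Theorem 2] to make its diagonal constant. Let $\mathbf 1\in\mathbb R^K$ be the all-ones vector, $P=\mathbf 1\mathbf 1^\top/K$ and $a=\sqrt{1-\delta^2}$. Set
$$G=\begin{pmatrix}1+\delta^2&\frac{a\delta}{\sqrt K}\mathbf 1^\top\\[2pt] \frac{a\delta}{\sqrt K}\mathbf 1&a^2P+\lambda(I-P)\end{pmatrix},\qquad \lambda=1+\frac{K+1}{K-1}\delta^2 .$$
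Every diagonal entry is $1+\delta^2$, and the eigenvalues are $1\pm\delta$ and $\lambda$. Since $K\ge3$, we have $\delta\le\frac{K-1}{K+1}$, so $\lambda\le1+\delta$. Thus $\Phi=G^{1/2}$ is normalized and has RIP constant $\delta$.

Index the columns from $0$, and take $x=t(0,\mathbf 1)$ and $e=\varepsilon\Phi^{-1}\chi_0$. Since $(G^{-1})_{00}=1$, we have $\|e\|=\varepsilon$. Moreover,
$$\Phi^\top(\Phi x+e)=\big(t\sqrt Ka\delta+\varepsilon,\ ta^2\mathbf 1\big),$$
so BOMP errs under (1). Condition (1) survives a small decrease of $\delta$, and Theorem 1 applies.

(b) For $K\ge3$, the left side of (1) vanishes at $\delta=\delta_K^*$, so (c) applies. For $K=1$ and $K=2$ take, respectively,
$$G=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad G=\frac25\begin{pmatrix}3&1&1\\1&3&-1\\1&-1&3\end{pmatrix}.$$
The eigenvalues are $1\pm\delta_K^*$, and $Gx$ has equal entries for $x=t(0,\mathbf 1)$. The normalized matrix $\Phi=((1-\tau)G+\tau I)^{1/2}$ has RIP constant $(1-\tau)\delta_K^*$. The noise $e=\varepsilon\sqrt\tau\,\Phi^{-1}\chi_0$ has norm at most $\varepsilon$, and BOMP errs once $\varepsilon\sqrt\tau>t\tau$. Take $\tau$ small and apply Theorem 1.

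(a) For $K\ge3$ use BOMP. By [3, Lemma 4],
$$\max_{i\in T}\|A[i]^\top Ax\|-\max_{j\notin T}\|A[j]^\top Ax\|\ge(1-\sqrt{K+1}\,\delta)\frac{\|x\|}{\sqrt{|T|}} .$$
Here $\|x\|/\sqrt{|T|}\geq t$, and noise changes each maximum by at most $\sqrt2\,\varepsilon$.

For $K\le2$ use the OLS rule $Q_\ell=P_\ell$, the orthogonal projector onto the range of $A[\ell]$. Noise changes $\|P_\ell y\|$ by at most $\varepsilon$. It thus suffices to bound $\max_{i\in T}\|P_iy\|-\|P_jy\|$ below by a positive multiple of $t$, for $y=Ax$ and $j\notin T$.

Write $y=\sum_{i=1}^{|T|}a_ib_i$, where the $b_i$ are unit vectors in the ranges of the true blocks and $|a_i|\ge t\sqrt{1-\delta}$. Choose a unit vector $b_0$ in the range of $A[j]$ with $|\langle b_0,y\rangle|=\|P_jy\|$. For $i\ne k$, the vectors $b_i\pm b_k$ have sparse preimages of equal norm, which gives $|\langle b_i,b_k\rangle|\le\delta$. If $|T|=1$, the gap is therefore at least $(1-\delta)^{3/2}t$.

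Let $|T|=2$, and let $p_1b_1+p_2b_2$ be the projection of $b_0$ onto the span of $b_1,b_2$. Changing the signs of $b_1,b_2$ if needed, assume $p_1,p_2\ge0$. Put
$$\nu=\langle b_1,b_2\rangle,\qquad \sigma=\langle b_0,b_1+b_2\rangle-\nu=(p_1+p_2)(1+\nu)-\nu .$$
If $\phi$ is a primitive cube root of unity, then
$$\|b_0-b_1-b_2\|^2=3-2\sigma,\qquad \|b_0-\phi b_1-\bar\phi b_2\|^2=3+\sigma .$$
These two vectors also have sparse preimages of equal norm, and the RIP extends to complex vectors through real and imaginary parts. Hence $(1-\delta)(3+\sigma)\le(1+\delta)(3-2\sigma)$, that is, $\sigma\le6\delta/(3+\delta)$. Consequently
$$1-p_1-p_2=\frac{1-\sigma}{1+\nu}\ge\frac{3-5\delta}{8}>0 .$$
Let $c=\max_{i=1,2}|\langle b_i,y\rangle|$. Then $\|P_jy\|\le(p_1+p_2)c$, while $\max_{i\in T}\|P_iy\|\ge c\ge(1-\delta)^{3/2}t$. This gives the required gap. ∎

**Remark 2.** For $K\ge3$, parts (b) and (c) extend the sharp bound of [3] and the necessary condition of [7] from BOMP to all quadratic rules in noise, with the same constants. For $K\le2$, BOMP is not optimal. Rescaled to unit diagonal, our example for $K=2$ has RIP constant $2/3$, the value that appears for scalar OLS in [10].

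The obstruction is not a lack of information. For $K\ge5$ the matrices in (b) can be taken with $\delta^B_{2K}<\sqrt2-1$, and mixed $\ell_2/\ell_1$ minimization then recovers $x$ with error $O(\varepsilon)$ [1].

The block length in Theorem 2 depends on $t/\varepsilon$. The next result, proved in Section IV, holds for every block length.

**Theorem 3.** Let $K\ge5$ and
$$\frac{\sqrt K}{K-1}+\frac{K}{(K-1)^2}<\delta<1 .$$
For every $d\ge1$ and all $t,\varepsilon>0$, some matrix with block length $d$ and $\delta^B_{K+1}<\delta$ has no correct quadratic rule.

**Remark 3.** The left side equals $(1+O(K^{-1/2}))/\sqrt{K+1}$. In particular, the rule of ordinary OMP is asymptotically optimal among quadratic rules.

## III. Proof of Theorem 1

We first reduce the hypothesis to a scalar example, choosing one direction in each block as in [3], [7]. Suppose the BOMP rule fails for the normalized matrix $\Phi$ at $y=\Phi x+e$. Put $q=|T|+1$, and relabel the blocks so that $T=\{1,\dots,q-1\}$ and block $0$ is a maximizer.

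For $i\in T$, set $x_i=\|x[i]\|\geq t$ and $b_i=\Phi[i]x[i]/x_i$. Set $b_0=\Phi[0]h$, where $h$ is a unit vector with $\langle b_0,y\rangle=\|\Phi[0]^\top y\|$. The $b_i$ have equal norms, and their Gram matrix has spectrum in $(1-\delta,1+\delta)$. Identify their span with $\mathbb R^q$. Let $z$ be the projection of $y$ onto it, and put $c_i=\langle b_i,z\rangle$. Then $c_0\ge|c_i|$ for all $i$.

Multiply $z$ and all $b_i$ by a factor slightly below one. Then move $z$ slightly so that only $c_0$ increases. This preserves the spectral condition and gives
$$\Big\|z-\sum_{i\ge1}x_ib_i\Big\|<\varepsilon,\qquad \gamma:=\tfrac12\Big(c_0^2-\max_{i\ge1}c_i^2\Big)>0. \tag{2}$$
Finally divide $b_i,z,\varepsilon$ by the common norm of the $b_i$. The same factor will be restored in the final matrix. Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of the new Gram matrix $\Gamma$.

It suffices to construct, for small $\eta>0$, a matrix with orthonormal blocks that has no correct rule and satisfies
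$$(\lambda_--O(\eta))\|x\|^2\le\|Ax\|^2\le(\lambda_++O(\eta))\|x\|^2 \tag{3}$$
for all block $s$-sparse $x$. In this section, implied constants depend only on $s,t,\varepsilon$ and the scalar example.

We need three tools. The first lets one block take part in many copies of the example, far more than its dimension, with little interference.

**Proposition 1.** There exist a finite set $\mathcal W$, a subspace $V\subset\mathbb R^{\mathcal W}$ of dimension $d_0$, an integer $D\ge d_0/\eta^4$, sets $E_{p,j}\subset\mathcal W$, and unit vectors $h_{p,j}\in V$ supported in $E_{p,j}$ ($1\le p\le D$, $0\le j<q$), such that:

(i) $\|\chi_{E_{p,j}\cap E_{p',j'}}h\|\le\eta\|h\|$ for all $h\in V$ and $(p,j)\ne(p',j')$;

(ii) for every $j$ and every symmetric operator $R$ on $V$,
$$\frac1D\sum_p\Big|R(h_{p,j})-\frac{\operatorname{tr}R}{d_0}\Big|\le\eta\|R\|.$$

The second limits what a quadratic form can see after a random compression. The Frobenius bound in it does not depend on $N$.

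**Lemma 1.** Let $\mathcal F$ be a finite family of subspaces of $\mathbb R^N$ of dimension at most $k$, and let $\kappa=\lceil k/\eta^2\rceil$. For all large $r$ there is a linear map $\Pi:\mathbb R^N\otimes\mathbb R^r\to\mathbb R^m$, with $m=\kappa r$, such that:

(i) its singular values on $F\otimes\mathbb R^r$ lie in $[1-2\eta,1+2\eta]$ for every $F\in\mathcal F$;

(ii) for every symmetric $Q$, the symmetric matrix $R$ defined by
$$\frac1r\sum_{l=1}^rQ\big(\Pi(f\otimes\chi_l)\big)=\frac{\operatorname{tr}Q}{m}\|f\|^2+R(f) \tag{4}$$
satisfies $\|R\|\le3\|Q\|$ and $\|R\|_F^2\le2\kappa\|Q\|^2$.

These are proved in Sections VI and VII. The third tool says that a rule which tolerates noise is well conditioned.

**Lemma 2.** Let $(Q_\ell)$ be correct for a matrix $A$ with orthonormal blocks. Let $u\ne v$, $Q=Q_v-Q_u$ and $\theta=(\varepsilon/t)^4$. Then $Q\ne0$, and $Q(a)\ge\theta\|Q\|\|a\|^2$ on the range of $A[v]$.

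*Proof.* Take $a$ and $a'$ of norm $t$ in the ranges of $A[v]$ and $A[u]$. Correctness gives $Q(a+e)>0>Q(a'+e)$ for all $\|e\|\le\varepsilon$. In particular, $Q\ne0$ and $\varepsilon<t$. Averaging over $\pm e$ gives $-Q(a)<Q(e)<-Q(a')$. The first inequality shows that $Q\succeq-\varepsilon^{-2}Q(a)I$. The second then shows that $Q\preceq-\varepsilon^{-2}Q(a')I\preceq t^2\varepsilon^{-4}Q(a)I$. Hence $\|Q\|\le t^2\varepsilon^{-4}Q(a)$. ∎

### A. Main Analysis

The blocks will be indexed by $\mathbb Z_q^D$. A *line in direction $p$* is a set of $q$ points that differ only in coordinate $p$. Each line will carry $q$ copies of the example, one for each choice of the wrong block.

*Step 1: the matrix.* Call $p$ *active* at $\omega\in\mathcal W$ if $\omega\in E_{p,j}$ for some $j$, and let $j_p(\omega)$ be the least such $j$. For $a\in\mathbb Z_q$, define a unit vector in $\mathbb R^q$ by
$$\zeta_{p,a}(\omega)=\begin{cases}b_{a-j_p(\omega)}&\text{if $p$ is active at }\omega,\\ \chi_a&\text{otherwise,}\end{cases}$$
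with indices taken modulo $q$. For $v\in\mathbb Z_q^D$, put
$$\zeta_v(\omega)=\bigotimes_{p=1}^D\zeta_{p,v_p}(\omega),\qquad U_vh=\big(h(\omega)\zeta_v(\omega)\big)_{\omega\in\mathcal W}.$$
Each $U_v$ is an isometry from $\mathbb R^{\mathcal W}$ into $\mathbb R^N$, where $N=|\mathcal W|q^D$.

Apply Lemma 1, with $k=sd_0$, to the spaces $\sum_{v\in S}U_vV$ with $|S|\le s$. Take $r\ge\eta^{-3}$ and define
$$\widetilde A[v]=\Pi\,(U_v|_V\otimes I_r),\qquad A[v]=\widetilde A[v]\big(\widetilde A[v]^\top\widetilde A[v]\big)^{-1/2}.$$
The blocks $A[v]$ are orthonormal, have length $d_0r$, and satisfy $\|A[v]-\widetilde A[v]\|\le2\eta$.

*Step 2: the block RIP.* Fix $S$ with $|S|\le s$. For each pair of distinct points of $S$, mark two coordinates in which they differ, or the only one if there is just one. Let $\mathcal W_0$ be the set of $\omega$ at which at least two marked coordinates are active. It is a union of at most $s^4q^2$ intersections of the kind in Proposition 1(i). Hence $\|\chi_{\mathcal W_0}h\|=O(\eta)\|h\|$ for $h\in V$.

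Let $\omega\notin\mathcal W_0$ and let $u,v\in S$ be distinct. Then $\zeta_u(\omega)\perp\zeta_v(\omega)$, unless $u$ and $v$ differ only in the one active marked coordinate. The Gram matrix of $(\zeta_v(\omega))_{v\in S}$ is therefore, up to reordering, a direct sum of principal submatrices of $\Gamma$. Its spectrum lies in $[\lambda_-,\lambda_+]$. For $\omega\in\mathcal W_0$, its spectrum lies in $[0,s]$.

Summing over $\omega$ shows that, for $h_v\in V$, the ratio of $\|\sum_{v\in S}U_vh_v\|^2$ to $\sum_{v\in S}\|h_v\|^2$ lies in $[\lambda_--O(\eta),\lambda_++O(\eta)]$. Tensoring with $I_r$ preserves these bounds, and Lemma 1(i) gives (3).

*Step 3: the signals.* Write $z=\sum_{i=0}^{q-1}\xi_ib_i$. Given a line $\mathcal L$ in direction $p$ and $j\in\mathbb Z_q$, let $v^{(i)}$ be the point of $\mathcal L$ whose $p$th coordinate is $j+i$. Define
$$f_{\mathcal L,j}=\sum_{i=0}^{q-1}\xi_iU_{v^{(i)}}h_{p,j}.$$
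Let $\bar h_{p,j}$ equal $h_{p,j}$ on $\{\omega:j_p(\omega)=j\}$ and vanish elsewhere. By Proposition 1(i), $\|h_{p,j}-\bar h_{p,j}\|\le q\eta$. For any scalars $a_i$ and any $v\in\mathcal L$, the $\omega$-component of $\sum_ia_iU_{v^{(i)}}\bar h_{p,j}$ is
$$\bar h_{p,j}(\omega)\,\Big(\sum_ia_ib_i\Big)\otimes\bigotimes_{p'\ne p}\zeta_{p',v_{p'}}(\omega), \tag{5}$$
where the $p$th factor is written first. It follows that
$$\Big\|f_{\mathcal L,j}-\sum_{i\ge1}x_iU_{v^{(i)}}h_{p,j}\Big\|\le\Big\|z-\sum_{i\ge1}x_ib_i\Big\|+O(\eta).$$
By (2) and Lemma 1(i), for small $\eta$ and every unit vector $w\in\mathbb R^r$,
$$\Pi(f_{\mathcal L,j}\otimes w)=\sum_{i\ge1}x_iA[v^{(i)}](h_{p,j}\otimes w)+e,\qquad\|e\|\le\varepsilon. \tag{6}$$
This is the measurement of an admissible pair with support $\mathcal L\setminus\{v^{(0)}\}$.

*Step 4: every rule fails.* Suppose that $(Q_v)$ is correct, and let $v^*$ maximize $\operatorname{tr}Q_v$. Subtract $Q_{v^*}$ from all the matrices, which does not change any selection. Now $Q_{v^*}=0$ and $\alpha_v:=\operatorname{tr}Q_v/m\le0$ for all $v$.

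Let $R_v$ correspond to $Q_v$ in (4), and let $\beta_v$ be the average of $R_v(U_vh)$ over an orthonormal basis of $V$. For $v\ne v^*$, Lemma 2 with $u=v^*$ and (4) give $\alpha_v+\beta_v\ge\theta(1-2\eta)^2\|Q_v\|$. Hence
$$\beta_v\ge\tfrac12\theta\|Q_v\|>0. \tag{7}$$
Let $\mathcal L(v,p)$ be the line through $v$ in direction $p$. We show in Section III-B that, for all $v$ and $j$,
$$\frac1D\sum_{p=1}^D\big|R_v(f_{\mathcal L(v,p),j})-c_{v_p-j}^2\,\beta_v\big|\le O(\eta)\|Q_v\|. \tag{8}$$

For a line $\mathcal L$, divide each error in (8) by $\|Q_v\|$ and sum over $v\in\mathcal L\setminus\{v^*\}$ and over $j$. By (8), this sum has mean $O(\eta)$ over all lines. Only a fraction $q^{1-D}$ of the lines contain $v^*$. So some line $\mathcal L$ avoids $v^*$ and has all its $q^2$ normalized errors of order $\eta$.

On this line, choose $j$ so that $v^{(0)}$ maximizes
$$F(v)=\alpha_v\|z\|^2+(c_0^2-\gamma)\beta_v .$$
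Take $w$ uniform on $\{\pm r^{-1/2}\}^r$, and let $y=\Pi(f_{\mathcal L,j}\otimes w)$. Each $Q_v(y)$ is a quadratic form in $w$ of norm $O(\|Q_v\|)$. Its mean is given by (4), and its variance is $O(\|Q_v\|^2/r)$. Also $\|f_{\mathcal L,j}\|=\|z\|+O(\eta)$ by (5). Since $r\ge\eta^{-3}$, Chebyshev's inequality yields a $w$ for which
$$Q_{v^{(i)}}(y)=\alpha_{v^{(i)}}\|z\|^2+c_i^2\beta_{v^{(i)}}+O(\eta)\|Q_{v^{(i)}}\|\qquad(0\le i<q).$$
For small $\eta$, (2) and (7) now give
$$Q_{v^{(0)}}(y)>F(v^{(0)})\ge F(v^{(i)})>Q_{v^{(i)}}(y)\qquad(i\ge1).$$
By (6), this contradicts correctness. How small $\eta$ must be does not depend on the rule.

To reach any block length $d>d_0r$, add new rows and append to each block orthonormal columns that are orthogonal to all other columns. This preserves (3), and a correct rule for the larger matrix would restrict to one for $A$.

### B. Proof of Inequality (8)

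Fix $v$ and $j$. For each $p$, put $i=v_p-j$ and split $z=c_ib_i+(z-c_ib_i)$ in (5). This gives
$$\big\|f_{\mathcal L(v,p),j}-c_iU_vh_{p,j}-\rho_p\big\|=O(\eta),$$
where $\rho_p$ has the components (5) with $z-c_ib_i$ as the $p$th factor. In particular, $\|\rho_p\|\le\|z\|$. Since $\|R_v\|\le3\|Q_v\|$,
$$\big|R_v(f_{\mathcal L(v,p),j})-c_i^2R_v(U_vh_{p,j})\big|\le O(\|R_v\rho_p\|)+O(\eta)\|Q_v\|. \tag{9}$$

The vectors $\rho_1,\dots,\rho_D$ are mutually orthogonal. Indeed, let $p'\ne p$ and suppose $\bar h_{p,j}(\omega)\ne0$. Then the $p$th factor of $\rho_{p'}$ at $\omega$ is $\zeta_{p,v_p}(\omega)=b_i$, which is orthogonal to $z-c_ib_i$. Therefore
$$\frac1D\sum_p\|R_v\rho_p\|\le\frac{\|z\|\,\|R_v\|_F}{\sqrt D}\le\|z\|\sqrt{\frac{2\kappa}D}\,\|Q_v\|=O(\eta)\|Q_v\|,$$
because $\kappa=O(d_0/\eta^2)$ and $D\ge d_0/\eta^4$. By Proposition 1(ii), the average of $|R_v(U_vh_{p,j})-\beta_v|$ over $p$ is at most $3\eta\|Q_v\|$. Averaging (9) proves (8), and with it Theorem 1. ∎

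## IV. Proof of Theorem 3

It suffices to treat $d=1$. The block RIP constants of $A\otimes I_d$ are the RIP constants of $A$, and a correct rule for $A\otimes I_d$ restricts to one for $A$. By scaling, assume $t=1$.

Choose $\mu\in(0,1)$ with $\lambda:=(K-1)\mu>1$ and $\sqrt K\mu+K\mu^2<\delta$. We take $\tau>0$ small, then $n$ large, and put $D=n^5$. Implied constants depend only on $K$.

*The matrix.* Draw $\sigma_1,\dots,\sigma_{2D-1}\in\{\pm1\}^n$ with independent entries of mean $\mu$. For $v\subset\{1,\dots,2D-1\}$, let $u_v$ be the entrywise product of the $\sigma_p$ with $p\in v$. Let $w_v$ be unit vectors with $\langle w_v,w_{v'}\rangle=(1-\tau)^{|v\triangle v'|}$; tensor products of planar unit vectors provide them. Put $a_v=n^{-1/2}u_v\otimes w_v$.

The columns of $A$ are the $a_v$ with $|v|\in\{D-1,D\}$. Join two such sets if they differ in one element. This graph is $D$-regular, bipartite and has no 4-cycle.

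Choose $L$ with $(1-\tau)^L\le\mu^2$. By Hoeffding's inequality and a union bound, for large $n$ we can fix the $\sigma_p$ so that:

1. $|n^{-1}\langle u_v,u_{v'}\rangle-\mu^{|v\triangle v'|}|\le\tau\mu^L$ whenever $|v\triangle v'|\le L$. There are at most $(2D)^L$ such conditions, since only $v\triangle v'$ matters.
2. For uniformly random $p$, every mixed moment of order at most four of the entries of $\sigma_p$ is within $n^{-2}$ of its value under the sampling law.

Then $|\langle a_v,a_{v'}\rangle|$ is at most $\mu$ for adjacent columns and at most $\mu^2$ for all other distinct columns. In a subgraph on $K+1$ vertices, at most $K$ walks of length two start at any vertex, because there are no triangles or 4-cycles. Its adjacency matrix thus has norm at most $\sqrt K$. Hence $\delta^B_{K+1}\le\sqrt K\mu+K\mu^2<\delta$.

*Random signals.* Fix a vertex $v$ and a neighbor $v'=v\triangle\{p_1\}$. Let $p_2,\dots,p_K$ be independent and uniform on $\{1,\dots,2D-1\}$, and put $y=\sum_{k=1}^Ka_{v\triangle\{p_k\}}$. Since $\|w_{v\triangle\{p\}}-w_v\|=\sqrt{2\tau}$,
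$$y=a_{v'}+\lambda a_v+(u_v\circ g)\otimes w_v+O(\sqrt\tau),\qquad g=\frac1{\sqrt n}\sum_{k=2}^K(\sigma_{p_k}-\mu\mathbf 1),$$
where $\circ$ is the entrywise product.

Put $\varsigma=(K-1)(1-\mu^2)$. For every vector $b$ and symmetric matrix $R$,
$$\mathbb E\langle b,g\rangle^2=O(\|b\|^2/n),\qquad \mathbb E\big(R(g)-\varsigma\operatorname{tr}R/n\big)^2=O(\|R\|^2/n).$$
Under the sampling law these bounds hold because $g$ has independent centered entries of size $O(n^{-1/2})$ and variance $\varsigma/n$. By property 2, the actual second and fourth moments of $g$ differ from those under that law by $O(n^{-3})$ and $O(n^{-4})$. The bounds persist because $\sum_a|b_a|\le\sqrt n\|b\|$ and $\sum_{a,a'}|R_{aa'}|\le n^{3/2}\|R\|$.

Suppose that $(Q_v)$ is correct. Put $Q=Q_{v'}-Q_v$ and
$$\Delta(v,v')=Q(a_{v'}+\lambda a_v)+\frac{\varsigma}n\sum_{l=1}^nQ(\chi_l\otimes w_v).$$
By Chebyshev's inequality, outside an event of probability $O(1/(n\tau))$,
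$$Q(y)=\Delta(v,v')+O(\sqrt\tau)\|Q\|. \tag{10}$$

*The contradiction.* Exchanging $v$ and $v'$ replaces $Q$ by $-Q$, so
$$\Delta(v,v')+\Delta(v',v)=-(\lambda^2-1)\big(Q(a_{v'})-Q(a_v)\big)+O(\sqrt\tau)\|Q\|.$$
By Lemma 2, $Q(a_{v'})-Q(a_v)\ge2\theta\|Q\|>0$. For small $\tau$, every edge can therefore be oriented $v\to v'$ so that $\Delta(v,v')\le-\frac12(\lambda^2-1)\theta\|Q\|$. Some vertex $v$ has at least $D/2$ outgoing edges.

Now draw all of $p_1,\dots,p_K$ independently and uniformly. With probability at least $4^{-K}-K^2/D$, they give $K$ distinct out-neighbors of $v$. For large $n$, some such outcome also satisfies (10) for each of these neighbors. Then $y$ is a sum of $K$ columns, and for small $\tau$ each of them scores strictly less than the wrong column $v$. ∎

## V. Conclusion

For $K\ge3$, no preconditioner, sensing dictionary or other quadratic score improves the condition $\delta^B_{K+1}<1/\sqrt{K+1}$ in a noisy guarantee valid for all block lengths. For $K\le2$, the OLS score improves it and is optimal. Our lower bounds use $\varepsilon>0$, however small, and signals with at most $K$ nonzero blocks. They leave open the exactly noiseless problem and, for fixed $d$, the lower-order terms of the threshold.

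## VI. Proof of Proposition 1

We use a map modeled on the measurement in the hidden matching protocol of [11]. Let $\mathcal W_1=\{(a,b,\sigma):1\le a<b\le n,\ \sigma=\pm1\}$, and define an isometry $J:\mathbb R^n\to\mathbb R^{\mathcal W_1}$ by
$$(Jf)(a,b,\sigma)=\frac{f_a+\sigma f_b}{\sqrt{2(n-1)}}.$$
For $u\in\{\pm1\}^n$, the vector $Ju$ is supported in $E(u)=\{(a,b,\sigma):\sigma=u_au_b\}$.

Suppose that $|\langle u,u'\rangle|\le n/2$. The sign of $u_au'_a$ splits the indices into two classes of size at most $3n/4$. The set $E(u)\cap E(u')$ has one element for each pair within a class, and no others. Since $(f_a\pm f_b)^2\le2f_a^2+2f_b^2$,
$$\|\chi_{E(u)\cap E(u')}Jf\|^2\le\tfrac34\|f\|^2. \tag{11}$$

Fix $L$ with $(3/4)^L\le\eta^2$. Let $\mathcal W=\mathcal W_1^L$, let $V$ be the range of $J^{\otimes L}$, and put $d_0=n^L$ and $D=d_0^3$. With independent uniform sign vectors $u_{p,j,l}$, define
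$$h_{p,j}=\bigotimes_{l=1}^L\frac{Ju_{p,j,l}}{\sqrt n},\qquad E_{p,j}=\prod_{l=1}^LE(u_{p,j,l}).$$
Let $n\to\infty$, so that $D\ge d_0/\eta^4$ eventually. A given pair of these sign vectors violates $|\langle u,u'\rangle|\le n/2$ with probability at most $2\exp(-n/8)$, and there are polynomially many pairs. Operator norms multiply under tensor products, so (11) gives (i) with probability tending to one.

For (ii), give $n\times n$ matrices the norm $\|R\|_F/\sqrt n$, and consider the linear map $R\mapsto u^\top Ru/n$ into $L^2(\{\pm1\}^n)$. It sends $I$ to $1$. It sends traceless matrices to functions of mean zero, and its norm on them is at most $\sqrt{2/n}\le1$. By orthogonal decomposition, its $L$th tensor power has the same properties. Thus $R^\circ=R-(\operatorname{tr}R/d_0)I$ satisfies
$$\mathbb E\,R^\circ(h_{p,j})^2\le\frac2n\,\frac{\|R^\circ\|_F^2}{d_0}\le\frac2n\|R\|^2 .$$
Let $Z_j$ be the Euclidean distance of $D^{-1}\sum_ph_{p,j}^{\otimes4}$ from its mean. Then $\mathbb EZ_j^2\le1/D$, and for all $R$ simultaneously,
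$$\frac1D\sum_pR^\circ(h_{p,j})^2\le\Big(\frac2n+d_0Z_j\Big)\|R\|^2 .$$
Since $d_0Z_j\to0$ in probability, (ii) follows from the Cauchy–Schwarz inequality. ∎

## VII. Proof of Lemma 1

Let $\Pi$ have independent $\mathcal N(0,1/m)$ entries, and let $r\to\infty$ with $N$ and $\kappa$ fixed. An $m\times k'$ matrix of this kind, with $k'\le m$, has all singular values within $\sqrt{k'/m}+\eta$ of one with probability at least $1-2\exp(-m\eta^2/2)$ [12, Theorem II.13]. Here $k'\le kr\le\eta^2m$, so (i) holds with probability tending to one.

Write $g_{a,l}=\Pi(\chi_a\otimes\chi_l)$ and
$$X_{ab,l}=g_{a,l}g_{b,l}^\top-\mathbb 1_{a=b}\,I/m,\qquad W_{ab}=\frac1{\sqrt r}\sum_{l=1}^rX_{ab,l}.$$
Then $R_{ab}=\langle Q,W_{ab}\rangle/\sqrt r$ in the Frobenius inner product. Expand
$$\langle W_{ab},W_{a'b'}\rangle=\frac1r\sum_{l,l'}\langle X_{ab,l},X_{a'b',l'}\rangle .$$
The terms with $l=l'$ are identically distributed. Each equals $\langle g_{a,l},g_{a',l}\rangle\langle g_{b,l},g_{b',l}\rangle$ up to an $L^1$ error $O(1/m)$, so their average tends to $\mathbb 1_{(a,b)=(a',b')}$ in $L^1$.

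The terms with $l\ne l'$ have mean zero and are uncorrelated for different unordered pairs $\{l,l'\}$. Each has second moment $O(m^{-2})$, because $\mathbb E\langle X_{ab,l},Y\rangle^2\le2\|Y\|_F^2/m^2$ for fixed $Y$ and $\mathbb E\|X_{ab,l}\|_F^2=O(1)$. Their total contribution thus tends to zero in $L^2$.

With probability tending to one, the Gram matrix of the $N^2$ matrices $W_{ab}$ therefore has norm at most two. On this event, for all $Q$,
$$\|R\|_F^2\le\frac2r\|Q\|_F^2\le2\kappa\|Q\|^2 .$$
Finally, the $N\times N$ matrix with entries $r^{-1}\sum_l\langle g_{a,l},g_{b,l}\rangle$ tends to $I$ in probability. When its norm is at most two, the left side of (4) is at most $2\|Q\|\|f\|^2$ in absolute value. Since $|\operatorname{tr}Q|/m\le\|Q\|$, we obtain $\|R\|\le3\|Q\|$. ∎

## References

[1] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

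[2] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010.

[3] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai, and X. Tang, "Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit," arXiv:1605.02894.

[4] W. Chen and H. Ge, "A sharp recovery condition for block sparse signals by block orthogonal multi-matching pursuit," arXiv:1607.02809.

[5] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708.

[6] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," arXiv:1512.07248.

[7] H. Li and J. Wen, "A new analysis for support recovery with block orthogonal matching pursuit," arXiv:1811.02152.

[8] K. Schnass and P. Vandergheynst, "Dictionary preconditioning for greedy algorithms," *IEEE Trans. Signal Process.*, vol. 56, no. 5, 2008.

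[9] J. Wen, J. Wang, and Q. Zhang, "Nearly optimal bounds for orthogonal least squares," arXiv:1611.07628.

[10] J. Kim, J. Wang, and B. Shim, "On the fundamental recovery limit of orthogonal least squares," arXiv:1910.10976.

[11] Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis, "Exponential separation of quantum and classical one-way communication complexity," in *Proc. ACM STOC*, 2004.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001.
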